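# Decoding the Nisan–Wigderson Generator with Natural Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Carmosino, Impagliazzo, Kabanets, and Kolokolova learn an unknown function by placing it inside the Nisan–Wigderson generator and breaking the generator with a natural property. Their learner is randomized and approximate. We ask what happens when the roles are exchanged: the generator $G$ is built from a function that the property certifies as hard, and the unknown function $f$ is evaluated on the outputs of $G$. Can the property then recover $f$ from $f\circ G$?

We show that it can, for arithmetic circuits and natural properties defined by matrix rank. As an application, we get a *deterministic, nonadaptive, exact* learning algorithm for constant-depth arithmetic circuits that runs in quasipolynomial time. It works in the worst case, in characteristic zero and in every characteristic larger than the individual degrees of the target. In particular, it works for multilinear polynomials over every field. This gives deterministic exact compression, to quasipolynomial size, of those $\mathsf{AC}^0[p]$ functions whose multilinear representations have small constant-depth circuits.

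## 1 Introduction

The Nisan–Wigderson (NW) generator [NW94] involves two functions: one that it is built from, and one that is applied to its output as a test. Carmosino, Impagliazzo, Kabanets, and Kolokolova [CIKK16] build the generator from an unknown easy function and use a natural property [RR97] as the test. The analysis of the generator then becomes a learning algorithm. That algorithm needs a random seed, and its hypothesis errs on some inputs.

Suppose instead that we build the generator $G$ from a hard function and use the unknown function $f$ as the test. Then $f\circ G$ has few variables and can be tabulated without randomness. It also pins down $f$, since the generator detects the difference of two easy functions. But this argument gives no way to *compute* $f(x)$ at a point outside the image of $G$. So we ask:

> If the hardness behind the NW generator is certified by a natural property, can that property be used to decode $f$ from $f\circ G$?

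We answer this question for arithmetic circuits.

**Theorem 1.1** (Decoding from natural lower bounds: informal version). *A natural property defined by rank, together with a small branching program that it accepts, gives a deterministic decoder for the NW generator. Hence it gives a deterministic exact learning algorithm.*

**Theorem 1.2** (Learning constant-depth circuits: simplified version). *Let $f\in\mathbb F[x_1,\dots,x_n]$ have a constant-depth arithmetic circuit of size $s$. Suppose that the characteristic of $\mathbb F$ is zero or exceeds the degree of $f$ in each variable. A deterministic algorithm, running in time $2^{\mathrm{polylog}(ns)}$, evaluates $f$ on a fixed set of points and outputs a hypothesis that equals $f$ on every input.*

There is no bound on the top fan-in and no non-degeneracy assumption. The degree condition concerns only $f$, and not the internal gates of its circuit. If $\mathbb F$ is small, the queries lie in an extension field. The hypothesis uses field operations and tests for zero, so over a finite field it is a Boolean circuit.

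### 1.1 Compression and learning of Boolean functions

Two questions left open in [CIKK16] are whether the learner for $\mathsf{AC}^0[p]$ can be derandomized, and whether $\mathsf{AC}^0[p]$ can be compressed exactly to subexponential size. Theorem 1.2 achieves both goals, with quasipolynomial bounds, in two settings.

- **Functions with an easy multilinear representation.** Suppose the multilinear polynomial over $\mathbb F_p$ that represents a Boolean function has a polynomial-size constant-depth circuit. From the truth table alone, we deterministically find a circuit of size $2^{\mathrm{polylog}(n)}$ with no errors (Corollary 5.5). The exact compression algorithms for general $\mathsf{AC}^0[p]$ give size $2^{n-o(n)}$ [Sri15, CIKK16].
- **Queries to an arithmetization.** Every function in $\mathsf{AC}^0[p]$, and even in $\mathsf{TC}^0$, can be learned deterministically and exactly if the learner may evaluate the arithmetized circuit off the Boolean cube (Corollary 5.6).

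We do not settle either question for all of $\mathsf{AC}^0[p]$ with Boolean queries.

### 1.2 Our techniques

We show that the natural property lets us *differentiate $f$ in directions that leave the image of $G$*. The chain rule gives only the tangential derivatives, which span very few of the $n$ directions. To compute $c=(\partial_i f)(G(z))$, we proceed as follows.

- We perturb the seed $z$, linearly in new variables $y$, so that the $i$th output of $G$ increases by exactly a hard form $h(y)$ of degree $k$. By the design property, every other output changes by a simple polynomial.
- The degree-$k$ part of $f\circ G$ at the perturbed seed is then an easy polynomial plus $c\cdot h$.
- The property maps easy polynomials to matrices of low rank, and $h$ to a matrix of high rank. After a change of basis we hold $cI$ plus a low-rank matrix, and a matrix version of majority voting finds $c$.

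Doing this for all $z$ in a grid turns $f\circ G$ into $(\partial_i f)\circ G$. Taylor's formula then translates $f$ along the $i$th axis. After $n$ translations we have moved the point $x$ into the image of $G$, where we read off $f(x)$.

The procedure can be repeated because nothing grows. Each intermediate polynomial is stored as a table of the same size. It is also a short linear combination of translates of $f$, so it stays easy.

### 1.3 Related work

Kabanets and Impagliazzo [KI04] adapted the NW generator to arithmetic circuits. Versions for bounded depth [DSY09, CKS19], combined with the lower bound of Limaye, Srinivasan, and Tavenas, give subexponential-size hitting sets for constant-depth circuits [LST21]. Andrews and Forbes [AF22] obtain another such generator by embedding branching programs in determinants, and our Lemma 4.1 is similar in spirit. Taylor expansion is central to the generator of [GKSS22]. All of these arguments reconstruct the *hard polynomial* from a test. Ours reconstructs the *test*.

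It is well known that a hitting set determines a polynomial and that efficient recovery is a separate problem [SY10, GKS20]. Recovery is known for special classes, such as sparse polynomials [KlS01] and low-rank tensors [FS12].

The closest work on learning from arithmetic lower bounds is that of Kayal and Saha [KS19] and Garg, Kayal, and Saha [GKS20]. They recover the circuit itself, for restricted circuits of depth three and four, under non-degeneracy assumptions. Worst-case algorithms are known under restrictions such as bounded top fan-in [KaS09, BSV21] or a top layer of high powers [ST26, KST26]. We know of no published deterministic subexponential-time learner for general polynomial-size circuits, even of depth three.

Theorem 1.2 needs a rank lower bound stronger than those we can quote, so we prove one in Appendix A. It uses the weights $1$ and $-\sqrt2$ of [LST21]. Like [AGK+23], it avoids set-multilinearization by using a relative of shifted partial derivatives [Kay12]. Its path-counting step resembles that of [KuS17]. Forbes [For24] extended the bound of [LST21] to all fields. Our contribution is the decoder, and we claim no priority for the lower bound.

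**The remainder of the paper.** Section 2 contains definitions. Section 3 builds the decoder from a differentiation procedure, which Section 4 supplies. Section 5 derives the learning and compression algorithms. Section 6 shows that the general theorem needs its condition on the characteristic, and Section 7 lists open questions.

## 2 Definitions and tools

### 2.1 Circuits, branching programs, and networks

An *arithmetic circuit* has variables and field constants as inputs. Its gates compute linear combinations and products, with unbounded fan-in. Its *size* is the number of wires, and its *product depth* is the largest number of product gates on a path. A circuit of size $s$ and product depth $\Delta$ computes a polynomial of degree at most $s^\Delta$.

A *branching program of degree $k$* is a graph with layers $0,\dots,k$, whose first and last layers each have one node. Edges join consecutive layers and are labelled by homogeneous linear forms. The program computes the sum, over all paths from the first layer to the last, of the product of the labels.

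An *arithmetic network* [vzG86] may use the four field operations, tests for zero, Boolean gates, and selection between two values according to a bit. Running time counts field operations and bit operations. An algorithm running in time $T$ unrolls into a network of size $\mathrm{poly}(T)$. Over a finite field this is a Boolean circuit of size $\mathrm{poly}(T,\log|\mathbb F|)$.

### 2.2 Learning and decoding tasks

Throughout, $n\ge2$ and $\ell=\lceil\log_2 n\rceil$. The target $f$ has $n$ variables, total degree at most $d$, and degree at most $e$ in each variable, where $1\le e\le d$. Except in Section 6 and Appendix A, we assume

$$\operatorname{char}\mathbb F=0\quad\text{or}\quad\operatorname{char}\mathbb F>e.\tag{1}$$

**Definition 2.1** (Exact learning). An algorithm *exactly learns* $f$ if, given oracle access to $f$, it outputs a network that equals $f$ on all of $\mathbb F^n$. It is *nonadaptive* if its queries do not depend on the oracle's answers.

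**Definition 2.2** (Decoding). Let $G:\mathbb F^m\to\mathbb F^n$ be a polynomial map. An algorithm *decodes $f$ from $G$* if, given the coefficients of $f\circ G$ and any $x\in\mathbb F^n$, it outputs $f(x)$.

### 2.3 Natural properties

**Definition 2.3** (Rank property). A *rank property* $\mathcal P$ of degree $k\geq 1$ consists of:

- a linear map $M$ from the degree-$k$ forms in $y_1,\dots,y_N$ to matrices, given by listing the matrix of each monomial; and
- a branching program of degree $k$ with $w$ nodes, computing a *witness* $h$ with $R:=\operatorname{rank}M(h)>0$.

For any polynomial $g$, we write $M(g)$ for the matrix of its degree-$k$ part. The property *rejects* $g$ if $\operatorname{rank}M(g)<R/2$, and otherwise *accepts* it. We write $|\mathcal P|$ for the length of its description.

This is a natural property in the algebraic sense [FSV18, GKSS17], with constructivity measured by $|\mathcal P|$. It is decided in time $\mathrm{poly}(|\mathcal P|)$. It is large because the accepted forms make up a Zariski-open set that contains $h$.

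**Definition 2.4** (Usefulness). A *local instance* of $f$ is a polynomial $f(q_1(y),\dots,q_n(y))$, where each $q_j$ is a multilinear polynomial in at most $\ell$ affine forms in $y$. The property $\mathcal P$ is *useful against $f$* if it rejects every linear combination of $e+1$ local instances of $f$.

Each $q_j$ has degree at most $\ell$ and has a circuit of product depth one and size $\mathrm{poly}(n,N)$. So usefulness asks for a lower bound against circuits only slightly larger and deeper than that of $f$.

### 2.4 NW generator

Let $Z_1,\dots,Z_k$ be $w\times w$ upper unitriangular matrices whose $K=k\binom w2$ entries above the diagonal are variables. Put

$$H=(Z_1Z_2\cdots Z_k)_{1,w}.$$

This polynomial is multilinear, has degree at most $k$, and satisfies $H(0)=0$.

We use the standard design [NW94]. Take a prime $Q$ with $K\le Q\le2K$, and $n$ distinct polynomials over $\mathbb F_Q$ of degree less than $\ell$. Their graphs over a fixed set of $K$ points are sets $S_1,\dots,S_n$ of size $K$. They lie in a universe of size $m=KQ\le k^2w^4$, and $|S_i\cap S_j|\le\ell$ for $i\ne j$.

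**Definition 2.5** (NW generator). Let $G(z)=\big(H(z|_{S_1}),\dots,H(z|_{S_n})\big)$.

Note that $G(0)=0$. We assume $|\mathbb F|>dk$, replacing a small field by an extension at the outset. Fix $\Omega\subseteq\mathbb F$ of size $dk+1$. If $\deg g\le d$, then $g\circ G$ can be interpolated from its values on $\Omega^m$. We write $T$ for a bound of the form

$$T=\mathrm{poly}\big(n,\ |\mathcal P|,\ (dk+1)^m\big).$$

## 3 Decodable generators

Our main tool is the following theorem.

**Theorem 3.1** (NW decoding). *There is a deterministic algorithm that, given a rank property $\mathcal P$, runs in time $T$ and decodes from $G$ every $f$ against which $\mathcal P$ is useful.*

It rests on a lemma that we prove in the next section.

**Lemma 3.2** (Black-box differentiation). *Let $g$ be an $n$-variate polynomial of degree at most $d$, all of whose local instances are rejected by $\mathcal P$. Given $g\circ G$ and $i\in[n]$, one can compute $(\partial_i g)\circ G$ deterministically in time $T$.*

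*Proof of Theorem 3.1.* Fix the input $x$. Let $X=(X_1,\dots,X_n)$ be formal variables, and let $\mathbf u_i$ denote the $i$th unit vector. Define

$$f_0=f,\qquad f_i(X)=f_{i-1}(X+x_i\mathbf u_i).$$

We compute $f_i\circ G$ for $i=1,\dots,n$ in turn. By (1), Taylor's formula holds:

$$f_{i-1}(X+\tau\mathbf u_i)=\sum_{j=0}^e\frac{\tau^j}{j!}\,(\partial_i^jf_{i-1})(X).\tag{2}$$

Interpolating (2) at $\tau=0,1,\dots,e$ expresses each $\partial_i^jf_{i-1}$ as a linear combination of $e+1$ translates of $f$. A local instance of a translate of $f$ is a local instance of $f$. By usefulness, $\mathcal P$ therefore rejects every local instance of $\partial_i^jf_{i-1}$.

Starting from $f_{i-1}\circ G$, we apply Lemma 3.2 $e$ times to obtain $(\partial_i^jf_{i-1})\circ G$ for all $j\le e$. Equation (2) with $\tau=x_i$ then gives $f_i\circ G$. At the end we output

$$(f_n\circ G)(0)=f_n(0)=f(x).$$

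The algorithm makes $ne$ calls to Lemma 3.2, each on an $m$-variate polynomial of degree at most $dk$. ∎

## 4 Black-box differentiation

The proof of Lemma 3.2 has two ingredients. The first inserts the witness into one output of the generator, at an arbitrary seed. The second reads off the coefficient with which the witness appears.

### 4.1 Planting the witness

**Lemma 4.1.** *For every $\zeta\in\mathbb F^K$, one can compute in polynomial time a linear map $L:\mathbb F^N\to\mathbb F^K$ such that*

$$H(\zeta+Ly)=H(\zeta)+h(y).$$

*Proof.* Number the nodes of the program for $h$ layer by layer, so that the source is $1$ and the sink is $w$. Let $B_a(y)$ be the $w\times w$ matrix holding the labels of the edges from layer $a-1$ to layer $a$. It is strictly upper triangular. The matrix

$$U=(I+B_1)\cdots(I+B_k)$$

satisfies $U_{1,1}=1$ and $U_{1,w}=h$.

Let $Z_1,\dots,Z_k$ be the matrices specified by $\zeta$, and put $P_0=I$ and $P_a=Z_1\cdots Z_a$. The last column $v$ of $P_k$ has $v_1=H(\zeta)$ and $v_w=1$. Let $D$ be the identity matrix with its $(b,w)$ entry replaced by $v_b$, for each $1<b<w$. Then $D$ is unitriangular, and

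$$\mathbf u_1^{\mathsf T}D=\mathbf u_1^{\mathsf T},\qquad D^{-1}v=H(\zeta)\mathbf u_1+\mathbf u_w.$$

Define

$$Z_a'=Z_a+P_{a-1}^{-1}DB_aD^{-1}P_a=P_{a-1}^{-1}D(I+B_a)D^{-1}P_a.$$

The matrix added to $Z_a$ is strictly upper triangular and linear in $y$, so this defines a linear map $L$. The product telescopes to $Z_1'\cdots Z_k'=DUD^{-1}P_k$. Its $(1,w)$ entry is

$$\mathbf u_1^{\mathsf T}U\big(H(\zeta)\mathbf u_1+\mathbf u_w\big)=H(\zeta)+h(y).\qquad∎$$

### 4.2 Majority vote for matrices

The Boyer–Moore algorithm [BM91] finds a majority element by discarding pairs that contain at least one error. The same idea works when errors are measured by rank.

**Lemma 4.2.** *Let $A$ be an $R\times R$ matrix, and suppose that $\operatorname{rank}(A-cI)<R/2$ for some $c\in\mathbb F$. Then $c$ can be computed from $A$ with $O(R^3)$ field operations and zero tests.*

*Proof.* If $A$ is diagonal, more than half of its diagonal entries equal $c$, and we output the majority.

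Otherwise, pick $a\ne b$ with $A_{ab}\ne0$. The matrix $E=A-cI$ is nonzero, so $R\ge3$. Define a matrix $A'$, indexed by $[R]\setminus\{a,b\}$, by

$$A'_{uv}=A_{uv}-A_{ub}A_{av}/A_{ab}.$$

The entries $A_{ub}$, $A_{av}$, and $A_{ab}$ are off the diagonal, so they are also entries of $E$. Hence $A'-cI$ is a submatrix of the Schur complement of $E$ at the pivot $(a,b)$. Its rank is at most $\operatorname{rank}E-1<(R-2)/2$. We recurse on $A'$. ∎

### 4.3 Proof of Lemma 3.2

Fix $z\in\Omega^m$. Apply Lemma 4.1 to $\zeta=z|_{S_i}$, and extend $Ly$ by zero outside $S_i$. Then

$$G_i(z+Ly)=G_i(z)+h(y).$$

For $j\ne i$, put $q_j(y)=G_j(z+Ly)$. At most $\ell$ arguments of this copy of $H$ depend on $y$, so $q_j$ is multilinear in at most $\ell$ affine forms. Let $q_i$ be the constant $G_i(z)$. Then $g(q(y))$ is a local instance of $g$, and $q(0)=G(z)$.

Let $\psi(y)=(g\circ G)(z+Ly)$. Expanding $g$ in its $i$th argument gives

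$$\psi\equiv g(q)+h\cdot(\partial_ig)(q)\pmod{h^2}.$$

Since $h$ is homogeneous of degree $k$, taking degree-$k$ parts yields

$$M(\psi)=M(g(q))+c\,M(h),\qquad\text{where } c=(\partial_ig)(G(z)).\tag{3}$$

We can compute $M(\psi)$ in time $T$ by expanding the known polynomial $g\circ G$ at $z+Ly$ and discarding terms of degree above $k$.

Fix an invertible $R\times R$ submatrix of $M(h)$, and let $M'(\cdot)$ denote restriction to its rows and columns. Put $A=M'(h)^{-1}M'(\psi)$. Since $\mathcal P$ rejects $g(q)$, equation (3) gives $\operatorname{rank}(A-cI)<R/2$. Lemma 4.2 returns $c$.

We do this for every $z\in\Omega^m$ and interpolate $(\partial_ig)\circ G$. ∎

## 5 Natural properties imply deterministic learning

### 5.1 Exact learning

**Theorem 5.1** (Learning from a rank property). *Given a rank property $\mathcal P$, a deterministic nonadaptive algorithm exactly learns, in time $T$, every $f$ against which $\mathcal P$ is useful.*

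*Proof.* Query $f$ on $G(\Omega^m)$ and interpolate $f\circ G$. Output the decoder of Theorem 3.1, unrolled into a network, with this polynomial hardwired. ∎

When $d\le\mathrm{poly}(n)$, the running time is

- quasipolynomial if $w$ and $\log|\mathcal P|$ are $\mathrm{polylog}(n)$, and
- $2^{n^{o(1)}}$ if they are $n^{o(1)}$.

Randomness can remove the zero tests from the hypothesis, with no further queries.

**Proposition 5.2.** *In characteristic zero, the hypothesis can be converted into an arithmetic circuit for $f$ in randomized time $\mathrm{poly}(T)$, with success probability at least $2/3$.*

*Proof.* For the analysis, run the decoder with $x$ symbolic, declaring a quantity zero exactly when it is the zero rational function. This defines a straight-line program $\Pi$ with divisions. A Zariski-dense set of inputs follows the same branches. So $\Pi$ computes $f$, and its intermediate tables are those in the proof of Theorem 3.1. Their entries are polynomials in $x$ of degree at most $d$.

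The only tests that depend on $x$ occur in Lemma 4.2. Each tested quantity is a minor of $A$, or a difference of two minors, divided by a product of earlier pivots. Its numerator has degree at most $Rd$. By the Schwartz–Zippel lemma, a random $x^0\in\{1,\dots,3TRd\}^n$ follows the branches of $\Pi$ with probability at least $2/3$.

Run the decoder on $x^0$ and record its operations. Then eliminate the divisions by expanding in power series around $x^0$ up to degree $d$ [Str73]. ∎

### 5.2 Application: learning and compression for constant-depth circuits

The following theorem is proved in Appendix A.

**Theorem 5.3.** *Fix $\Delta$. Given $s\geq2$ and $\ell\geq1$, one can construct in time $2^{\mathrm{poly}(\ell+\log s)}$ a rank property with $k,w\le\mathrm{poly}(\ell+\log s)$ and the following guarantee over every field. It rejects $C(q_1,q_2,\dots)$ whenever $C$ is a circuit of size at most $s$ and product depth at most $\Delta$, and every $q_j$ has degree at most $\ell$.*

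**Corollary 5.4** (Theorem 1.2). *Fix $\Delta$. Under condition (1), polynomials computed by circuits of size $s$ and product depth $\Delta$ are exactly learnable, deterministically and nonadaptively, in time $2^{\mathrm{polylog}(ns)}$.*

*Proof.* We may take $e\le d\le s^\Delta$. A linear combination of $e+1$ local instances of $f$ has the form in Theorem 5.3, with size $(e+1)(s+1)$. The property for that size is therefore useful against $f$. Its parameters $k$, $w$, $m$, and $\log|\mathcal P|$ are all $\mathrm{polylog}(ns)$. Apply Theorem 5.1. ∎

**Corollary 5.5** (Exact compression). *Fix a prime $p$. Suppose the multilinear polynomial over $\mathbb F_p$ that represents $F:\{0,1\}^n\to\{0,1\}$ has a constant-depth arithmetic circuit of polynomial size. Given the truth table of $F$, one can find a Boolean circuit of size $2^{\mathrm{polylog}(n)}$ that computes $F$ exactly, in deterministic time $2^{O(n)}$.*

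*Proof.* Take $e=1$ and $d=n$, so that (1) holds. Find an extension of $\mathbb F_p$ with more than $dk$ and at most $pdk$ elements by exhaustive search. Answer each query of Corollary 5.4 by multilinear interpolation from the truth table, in time $2^n\mathrm{poly}(n)$. Over this field the hypothesis is a Boolean circuit. ∎

For example, this covers all $\mathsf{AC}^0[2]$ circuits in which the inputs of each AND or OR gate depend on disjoint sets of variables. The parity gates are unrestricted.

Next, consider a Boolean circuit of size $s$ and constant depth $\Delta$ whose gates are symmetric functions, such as AND, OR, NOT, MOD, and majority. Its *arithmetization* over $\mathbb F_p$, for a prime $p>s^\Delta$, is defined gate by gate. A gate of fan-in $b$ becomes the polynomial of degree at most $b$, in the sum of its inputs, that agrees with it on Boolean values.

**Corollary 5.6.** *Given oracle access to this arithmetization, over an extension field if necessary, one can find a Boolean circuit equivalent to the original one in deterministic time $2^{\mathrm{polylog}(ns)}\mathrm{poly}(\log p)$.*

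*Proof.* The arithmetization has size $O(s^2)$, product depth at most $\Delta$, and degree at most $s^\Delta<p$. Apply Corollary 5.4. ∎

Queries off the cube are necessary here if the pseudorandom functions in $\mathsf{TC}^0$ of [NR04] are secure against quasipolynomial time.

## 6 Rank properties cannot decode $p$th powers

Condition (1) cannot be dropped from Theorem 5.1, whatever generator is used.

**Theorem 6.1.** *Let $\operatorname{char}\mathbb F=p$, let $e=p$ and $d=pn$, and let $\mathcal P$ be any rank property whose degree $k$ is not divisible by $p$. A deterministic algorithm that exactly learns every $f$ against which $\mathcal P$ is useful must make at least $2^n$ queries.*

*Proof.* Let $f=g^p$ with $g$ multilinear. Every local instance of $f$ is a $p$th power, so it has no monomial of degree $k$. Thus $\mathcal P$ is useful against $f$.

Suppose the learner makes fewer than $2^n$ queries when its target is zero. By linear algebra, some nonzero multilinear $g$ vanishes at all of them. The learner gives the same output for $0$ and $g^p$, although these differ at a Boolean point. ∎

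This limits the general implication. It is not a lower bound for learning constant-depth circuits, since $g^p$ need not have a small circuit.

## 7 Conclusions

A rank lower bound makes the NW generator efficiently decodable, and so gives a learner that needs no randomness and makes no errors. Several questions remain.

Can the zero tests be removed from the hypothesis deterministically? Can constant-depth circuits of unrestricted individual degree be learned in small characteristic?

Finally, $\mathsf{AC}^0[p]$ now has pseudorandom generators with polylogarithmic seed length [CHL+26]. Can the Razborov–Smolensky property decode one of them approximately? That would derandomize the learner of [CIKK16] in full. The obstacle to imitating our proof is that Boolean decoding steps make errors, and those errors may multiply over the $n$ translations.

## A A natural property useful against constant-depth arithmetic circuits

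We prove Theorem 5.3. We assign weights to the variables and show that the relevant component of a small circuit is a short sum of products with unbalanced weights. We then define a rank measure that is small on such products and large on iterated matrix multiplication. Rank is unchanged by field extension, so we may assume that $\mathbb F$ is infinite.

### A.1 Parameters and weights

For an integer $\lambda$, put

$$t_j=(4\lambda)^{25^j},\qquad k=t_\Delta+1,\qquad W=30k^2.$$

Choose the least $\lambda\ge\ell$ with

$$2^\lambda\ge2^{14}sk^5.\tag{4}$$

For fixed $\Delta$ we have $\lambda=O(\ell+\log s)$, and hence $k=\mathrm{poly}(\ell+\log s)$.

The variables are the $N=kW^2$ entries of $W\times W$ matrices $Y_1,\dots,Y_k$. We view them as the edges of a layered graph. The witness is

$$h=(Y_1\cdots Y_k)_{1,1},$$

which has a branching program with $w=(k-1)W+2$ nodes. A *path* will mean one of the $W^{k-1}$ paths that contribute to $h$.

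Give the variables of $Y_a$ the weight $\omega_a=1$ if $\omega_1+\dots+\omega_{a-1}\le0$, and the weight $\omega_a=-\sqrt2$ otherwise. By induction, every prefix sum lies in $(-\sqrt2,1]$. So the sum over any interval of layers is less than $1+\sqrt2<\log_26$.

A monomial has *bidegree* $\delta=(i,j)$ if it has degree $i$ in the variables of positive weight and degree $j$ in the others. Put $|\delta|=i+j$ and $\omega(\delta)=i-\sqrt2j$. For $\delta\ne0$,

$$|\omega(\delta)|=\frac{|i^2-2j^2|}{i+\sqrt2j}\ge\frac1{2|\delta|}.\tag{5}$$

Write $g_\delta$ for the component of $g$ of bidegree $\delta$. The witness has a single bidegree $\kappa$, with $|\kappa|=k$ and $\omega(\kappa)>-2$. Call a bihomogeneous polynomial *unbalanced* if its bidegree $\delta$ satisfies $|\omega(\delta)|\ge\lambda$.

### A.2 Small circuits are sums of unbalanced products

**Lemma A.1.** *Let $g=C(q_1,q_2,\dots)$ be as in Theorem 5.3. Then $g_\kappa$ is a sum of at most $6sk^3$ products $\gamma\gamma'$ of bidegree $\kappa$, where both factors are bihomogeneous and $\gamma$ is unbalanced.*

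*Proof.* We build an ideal $\mathcal I$. It is initially generated by the monomials of degree above $k$, and we add unbalanced generators to it. It is always bihomogeneous, so a congruence modulo $\mathcal I$ holds component by component.

Call a polynomial *$t$-bounded* if it is congruent modulo $\mathcal I$ to a polynomial of degree at most $t$. This is preserved by linear combinations and by enlarging $\mathcal I$. The inputs $q_j$ are $t_0$-bounded. We process the gates in order, making each gate of product depth $j$ become $t_j$-bounded.

Consider a product gate $g^{(1)}\cdots g^{(b)}$ of product depth $j$. Its factors are $t$-bounded for $t=t_{j-1}\ge4\lambda$. Put $t'=t^5$, so that $t_j=(t')^5$. We will use that there are at most $2t^2$ bidegrees with $1\le|\delta|\le t$.

*Step 1: make the constant terms nonzero.* The product $\prod_a(g^{(a)}+\alpha)$ has degree $b$ in $\alpha$. Interpolate it at $b+1$ values of $\alpha$ for which every $g^{(a)}(0)+\alpha$ is nonzero. Modulo $\mathcal I$, this writes the gate as a linear combination of $b+1$ products

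$$\prod_{a=1}^b(1+u_a),\qquad\text{where } u_a\text{ is a scalar multiple of }\sum_{1\le|\delta|\le t}g^{(a)}_\delta.\tag{6}$$

*Step 2: split each factor by bidegree.* Add $(g^{(a)}_\delta)^{2\lambda t}$ to $\mathcal I$ for every $a$ and every $\delta$ with $1\le|\delta|\le t$. These generators are unbalanced by (5).

Let $\mathcal A_a$ be the algebra generated by these components $g^{(a)}_\delta$. A monomial in them with all exponents below $2\lambda t$ has degree at most $2t^2\cdot2\lambda t\cdot t\le t'$. So every bihomogeneous element of $\mathcal A_a$ of degree above $t'$ lies in $\mathcal I$.

There are elements $c_{a,\delta}\in\mathcal A_a$ of bidegree $\delta$ such that

$$1+u_a\equiv\prod_{1\le|\delta|\le k}(1+c_{a,\delta})\pmod{\mathcal I}.$$

To find them, go through the bidegrees in nondecreasing order of $|\delta|$. Let $c_{a,\delta}$ be the $\delta$-component of the difference between $1+u_a$ and the product so far. The new factor corrects that component, and otherwise changes only components of larger degree. By the previous paragraph, the factors with $|\delta|>t'$ may then be dropped.

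*Step 3: collect equal bidegrees.* The product (6) is now congruent to

$$\prod_{1\le|\delta|\le t'}\ \sum_{r\ge0}E_{r,\delta},$$

where $E_{r,\delta}$ is the $r$th elementary symmetric polynomial in $c_{1,\delta},\dots,c_{b,\delta}$. It has bidegree $r\delta$. Add $E_{r,\delta}$ to $\mathcal I$ for $2\lambda t'\le r\le k$. These generators are unbalanced by (5), and those with $r>k$ already lie in $\mathcal I$. What remains has degree at most

$$2(t')^2\cdot2\lambda t'\cdot t'\le(t')^5=t_j.$$

After we do this for all $b+1$ products, the gate is $t_j$-bounded. We have added at most $2bt^2+2(b+1)(t')^2k\le6bk^3$ generators. The total over the circuit is at most $6sk^3$.

Finally, $g$ is $t_\Delta$-bounded and $|\kappa|>t_\Delta$, so $g_\kappa\in\mathcal I$. Write $g_\kappa$ in terms of the generators and take components of bidegree $\kappa$. The monomials of degree above $k$ contribute nothing, and each added generator contributes at most one product. ∎

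### A.3 The rank measure

A *configuration* gives each edge one of $W+2$ states: *free*, *used*, or one of $W$ inert states. Let $V$ be the vector space with the configurations as a basis.

The variable of an edge acts on $V$ by changing that edge from free to used. It sends a configuration to zero if the edge is not free. These operators commute, so every polynomial acts on $V$. The bidegree of a configuration is that of the product of its used edges. Let $V_\delta$ be the span of the configurations of bidegree $\delta$.

Give a configuration of bidegree $\delta$ the probability $2^{\omega(\delta)}/\mathcal Z$, where $\mathcal Z$ is the normalizing constant. The edges are then independent. An edge in layer $a$ is free with probability between $1/(W+3)$ and $1/W$, and is used with probability at most $2^{\omega_a}/W$.

For a bihomogeneous polynomial $g$, define

$$\rho(g)=\frac1{\mathcal Z}\sum_\delta2^{\omega(\delta)}\operatorname{rank}(g|_{V_\delta}).$$

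This is subadditive on polynomials of the same bidegree.

**Lemma A.2.** *Every product $\gamma\gamma'$ in Lemma A.1 satisfies $\rho(\gamma\gamma')\le2^{2-\lambda}$.*

*Proof.* Since $\gamma$ is unbalanced and $\omega(\kappa)>-2$, one of the two factors has a bidegree $\eta$ with $\omega(\eta)\ge\lambda-2$. The factors commute, so we may apply that one first. On $V_\delta$, the product then factors through $V_{\delta+\eta}$. Hence

$$\rho(\gamma\gamma')\le2^{-\omega(\eta)}\cdot\frac1{\mathcal Z}\sum_\delta2^{\omega(\delta+\eta)}\dim V_{\delta+\eta}\le2^{-\omega(\eta)}.\qquad∎$$

**Lemma A.3.** *We have $\rho(h)\ge1/(4W)$.*

*Proof.* Call a path free, or used, if all of its edges are. Call a configuration $\sigma$ *good* if it has exactly one free path $\pi$, and $\pi$ is the only used path of the configuration $\sigma'$ obtained by marking $\pi$ used.

For good $\sigma$ we have $h\sigma=\sigma'$, and $\sigma'$ determines $\sigma$. So $h$ maps good configurations to distinct basis vectors, and $\rho(h)\ge\Pr[\sigma\text{ is good}]$.

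Fix a path $\pi$ and condition on its being free. Then $\sigma$ fails to be good only if, for some other path $\pi'$, the edges of $\pi'$ outside $\pi$ are all free or all used.

Let $J\subseteq[k-1]$ be the set of internal layers where $\pi'$ and $\pi$ visit different nodes, and suppose $J$ consists of $c\ge1$ maximal intervals. Then $\pi'$ has $|J|+c$ edges outside $\pi$, which form $c$ runs of consecutive layers. By the bound on interval sums, these edges are all used with probability at most $6^cW^{-|J|-c}$. The same bound holds for their being all free.

There are at most $k^{2c}$ such sets $J$, and at most $W^{|J|}$ paths for each. The conditional probability of failure is therefore at most

$$2\sum_{c\ge1}(6k^2/W)^c=2\sum_{c\ge1}5^{-c}=\frac12.$$

A good configuration has a unique free path, so we may sum over $\pi$:

$$\Pr[\sigma\text{ is good}]\ge\frac12\cdot\frac{W^{k-1}}{(W+3)^k}\ge\frac1{2W}\Big(1-\frac{3k}W\Big)\ge\frac1{4W}.\qquad∎$$

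### A.4 Proof of Theorem 5.3

Let $M(g)$ be the block-diagonal matrix that contains $2^{\lceil\omega(\delta)\rceil+2N}$ copies of the map $g_\kappa:V_\delta\to V_{\delta+\kappa}$, for every $\delta$ with $V_\delta\ne0$. The exponents are integers between $0$ and $3N$. The map $M$ is linear, depends only on the degree-$k$ part of $g$, and can be written down in time $2^{\mathrm{poly}(k)}$. By construction,

$$4^N\mathcal Z\,\rho(g_\kappa)\le\operatorname{rank}M(g)\le2\cdot4^N\mathcal Z\,\rho(g_\kappa).$$

Let $g=C(q_1,q_2,\dots)$. Lemmas A.1 and A.2 give $\rho(g_\kappa)\le24sk^32^{-\lambda}$, and Lemma A.3 gives $\rho(h)\ge1/(120k^2)$. By (4),

$$\frac{\operatorname{rank}M(g)}{\operatorname{rank}M(h)}\le5760\,sk^52^{-\lambda}<\frac12.$$

So the property rejects $g$. ∎
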